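# The Price of a Second Gradient in Cost-Aware Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Rodomanov and Stich charge $C_R$ for a round with $m$ random clients and $C_A\ge C_R$ for a round with $m$ chosen ones. Their method I-CGM-RG-SAGA pays $C_A$ only at start-up. It asks every sampled client for two gradients, although the SAGA estimator inside it needs only one. We determine what the second gradient is worth. Let $\delta$ be the average dissimilarity of the $n$ clients and $\Delta_1\ge\delta$ that of the delegate. If ordinary clients make one oracle query per contact, the optimal coefficient of $F^0/\varepsilon^2$ in the communication complexity is

$$\min\Big\{C_R\Big(\Delta_1+\frac{\sqrt{n\delta\Delta_1}}{m}\Big),\ \ C_A\Delta_1+C_R\frac{\sqrt n\,\delta}{m}\Big\},$$

up to a factor $O(\sqrt{\log n})$. Without chosen clients and for $\Delta_1\ge\delta\log n$, our bounds match up to absolute constants. The second gradient therefore saves a polynomial factor, which reaches $n^{1/4}$. The lower bound holds for all randomized algorithms, with unlimited memory, message length and delegate computation.

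## 1 Introduction

**Motivation.** A server that samples clients at random cannot call one of them back. This does not matter if a client computes gradients at two points during one contact. Their difference has a variance controlled by the dissimilarity $\delta$ alone. In this way Jiang, Rodomanov and Stich [1] obtain the coefficient $C_R(\Delta_1+\sqrt n\delta/m)$, which is free of $C_A$.

Their estimator has two layers. The inner layer, SAGA [2], uses one gradient per contact, and they show that it already exploits similarity. The outer, recursive layer adds a second gradient. In an ordinary oracle model this costs a factor of two. In their model, splitting the contact into two single queries means *choosing* the same clients again, which replaces $C_R$ by $C_A$. So we ask:

> Does random selection still suffice when each contact yields one gradient? If not, at what price does recalling a client pay off?

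**Contributions.**

- We prove a lower bound with a new term $\sqrt{n\delta\Delta_1}/m$. It separates one gradient from two, and random selection from arbitrary selection, by polynomial factors. (Section 3)
- We construct two single-query estimators. One waits for clients to be drawn again by chance, and the other pays to recall them. (Section 4)
- We show that together they match the lower bound up to $O(\sqrt{\log n})$ for all prices, and up to constants in several regimes. (Section 5)

Table 1 lists the bounds. Earlier work and borrowed ideas are covered in Appendix A.

| Method | Queries per contact | Coefficient of $F^0/\varepsilon^2$ |
|---|---|---|
| I-CGM-RG-SAGA [1] | 2 | $C_R(\Delta_1+\sqrt n\delta/m)$ |
| The same, with contacts split | 1 | $C_A(\Delta_1+\sqrt n\delta/m)$ |
| **I-CGM-Collide** | 1 | $C_R\big(\Delta_1+\sqrt{n\delta(\Delta_1+\delta\log n)}/m\big)$ |
| **I-CGM-Recall** | 1 | $C_A\Delta_1+C_R\delta\sqrt{n\log(2C_A/C_R)}/m$ |
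| **Lower bound** | 1 | the smaller of the previous two, with logarithms replaced by 1 |

*Table 1: Communication complexity, up to absolute constants and start-up costs.*

## 2 Problem Formulation

The objective is $f=\frac1n\sum_{i=1}^n f_i$ with $n\ge3$. Only client $i$ can query the oracle $x\mapsto(f_i(x),\nabla f_i(x))$.

**Notation.** We write $h_i=f-f_i$. The letters $c,C$ denote positive absolute constants. A function is $L$-smooth if its gradient is $L$-Lipschitz.

### 2.1 Single-Query Algorithms and their Complexity

We use the model of [1]. Each round involves one of the following:

- any $m$ clients (A-CSS, cost $C_A$);
- a uniformly random set of $m$ clients (R-CSS, cost $C_R$);
- the delegate, client 1 (D-CSS, cost 1).

Here $1\le C_R\le C_A$, and we put $\rho=C_A/C_R$. The server sees the selected clients and sends each a message. They query their oracles and reply. Memory, messages and randomization are unrestricted.

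The output must satisfy $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$. The *communication complexity* is the worst-case expected cost. The *local complexity* instead charges each round the largest number of queries made by one client.

**Definition 2.1.** An algorithm is *single-query* if every client other than the delegate makes at most one query per round.

The query point may depend on the client's identity and on the whole past.

### 2.2 Problem Class

**Assumption 2.2.** We have $f(x^0)-\inf f\le F^0$, $h_1$ is $\Delta_1$-smooth, $f_1$ is $L_1$-smooth, and

$$\frac1n\sum_{i=1}^n\|\nabla h_i(x)-\nabla h_i(y)\|^2\le\delta^2\|x-y\|^2\qquad\text{for all }x,y.$$

The dimension is arbitrary. We study the range $\delta\le\Delta_1\le\sqrt n\delta$. The second inequality loses nothing, since the display makes $h_1$ $\sqrt n\delta$-smooth. Set

$$\kappa=\Big\lfloor\frac{\Delta_1}{\delta}\Big\rfloor,\qquad \Gamma_R=C_R\Big(\Delta_1+\frac{\sqrt{n\delta\Delta_1}}m\Big),\qquad \Gamma_A=C_A\Delta_1+C_R\frac{\sqrt n\,\delta}m .$$

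## 3 Lower Bound

**Theorem 3.1.** Let $\varepsilon^2\le c\,\delta F^0/\sqrt n$. Every single-query algorithm has communication complexity at least

$$\boxed{c\,\min\{\Gamma_R,\Gamma_A\}\,F^0/\varepsilon^2.}$$

Appendix C contains the proof. The intuition is as follows. A step has length about $\varepsilon/\Delta_1$. A stored gradient remains an accurate control variate over a distance $\varepsilon/\delta$, that is, for $\kappa$ steps. With $k$ contacts per step, about $\kappa k$ clients have an accurate one. Meeting one of them at every step requires $k\cdot\kappa k\gtrsim n$.

### 3.1 The Objective

The variable is $x=(s,z,y_1,\dots,y_M)\in\mathbb R\times(\mathbb R^d)^{M+1}$, and $x^0=0$. We hide unit vectors $v_1,\dots,v_M$, called *tickets*, and orthonormal vectors $e_0,\dots,e_{M-1}$, called *keys*.

Fix a $C^\infty$ nonincreasing function $\theta$, equal to 1 on $(-\infty,\frac18]$ and to 0 on $[\frac14,\infty)$. Fix a $C^\infty$ function $\phi\ge0$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\phi(s-j)=1$. Then:

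- $\psi(s)=\phi(s)+\phi(s-1)$ equals 1 on $[0,1]$ and is supported in $[-1,2]$;
- $\tilde\psi(s)=\sum_{a=-1}^2\phi(s-a)$ equals 1 on $[-1,2]$ and is supported in $[-2,3]$.

Let $r_j=\|y_j-v_j\|$ and $o_j=\theta(r_j)$. By convention, $r_j=0$ for $j\le0$ and $o_j=0$ for $j>M$. With $A=2+12\|\psi'\|_\infty$, define

$$k(x)=\sum_{j=0}^{M-1}\tilde\psi(s-j)\,\theta(r_j/2)\,e_j,$$

$$P_j(x)=\theta(\|z-k(x)\|)\,\psi(s-j)\big(o_j\exp(-r_{j+1}^2)+o_{j+1}\exp(-r_j^2)\big),$$

$$H(x)=A\int_0^s\sum_{j\in\mathbb Z}\phi(\sigma-j)(1-2o_j)\,d\sigma-\sum_{j=0}^{M-1}P_j(x)+\sqrt{1+\|z-k(x)\|^2}+\sum_{j=1}^M(\|y_j\|-2)_+^2 .$$

Moving $s$ past $j$ lowers $H$ if ticket $j$ is in place and raises it otherwise. Ticket $j$ exposes key $j$, but only near $s=j$. Putting that key into $z$ exposes ticket $j+1$.

**Lemma 3.2.** $H$ is $C$-smooth and $H(0)-\inf H\le CM$. For an absolute constant $\gamma>0$, we have $\|\nabla H(x)\|\ge\gamma$ whenever $r_M>\frac12$.

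### 3.2 The Clients

Partition $\{2,\dots,n\}$ into *groups*: pairs, and at most one triple. Give the members of each group the coefficients $\varsigma_i=(1,-1)$ or $(1,1,-2)$. Let $W_\ell=4^\ell\kappa$. For each group $G$, let

$$N_G(x)=\sum_{\ell=0}^{\ell_*}3^\ell\sum_{|a|\le M+3}\psi\Big(\frac s{W_\ell}-a\Big)\frac{\langle u_{G,\ell,a},z\rangle}{\sqrt{1+\|z\|^2/W_\ell^2}} .$$

The vectors $u_{G,\ell,a}$ and the keys form one orthonormal system, and $\ell_*$ is chosen in the proof. The local functions are

$$\boxed{f_1=0,\qquad f_i=\tfrac n{n-1}H+\varsigma_iN_{G(i)}\quad(i\ge2).}\tag{1}$$

Their average is $H$. Every ordinary client can report the current key, but with a large mask added. Two queries with the same $(s,z)$ cancel the mask. A single query is useful only if the same group was queried at a nearby value of $s$.

**Remark 3.3.** The argument also applies without a delegate, with $f_i=H+\varsigma_iN_{G(i)}$ for all $i$. Consider finite sums with $L$-smooth $f_i$ and $\delta$-smooth $h_i$, where $\delta\le L\le\sqrt n\delta$. With one query per uniformly drawn index, they require $\Omega(\sqrt{nL\delta}\,F^0/\varepsilon^2)$ queries. Two-point methods achieve the coefficient $L+\sqrt n\delta$ [6].

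## 4 Single-Query Gradient Estimators

### 4.1 The Outer Method

We keep the inexact composite gradient method (I-CGM) of [1]. Given $g^t\approx\nabla f(x^t)$, the delegate computes $x^{t+1}$ by composite gradient steps on

$$f_1(x)+\langle g^t-\nabla f_1(x^t),x\rangle+\tfrac\lambda2\|x-x^t\|^2 .$$

The number of steps is geometric with mean $8(L_1+\lambda)/(\lambda-\Delta_1)$. Write $\Sigma_t^2=\mathbb E\|g^t-\nabla f(x^t)\|^2$ and $\chi_t^2=\mathbb E\|x^t-x^{t-1}\|^2$.

**Lemma 4.1** ([1, Corollary 3.2 and Lemma 3.4], with $\lambda=7\Delta_1$). If

$$\sum_{t=0}^{T-1}\Sigma_t^2\le2\Delta_1^2\sum_{t=1}^T\chi_t^2,\tag{2}$$

then a uniformly chosen $\bar x\in\{x^1,\dots,x^T\}$ satisfies $\mathbb E\|\nabla f(\bar x)\|^2\le342\Delta_1F^0/T$.

Both estimators begin by collecting every $\nabla f_i(x^0)$. At iteration $t$ they first form a *prediction* $\tilde g^t$, with $\tilde g^0=g^0=\nabla f(x^0)$. Put $\tilde\Sigma_t^2=\mathbb E\|\tilde g^t-\nabla f(x^t)\|^2$. Iterations $t=kw$ are *anchors*, where $w$ is a parameter. A *$p$-sample* contains each client independently with probability $p$. Lemma B.1 obtains such samples from R-CSS.

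### 4.2 The Estimator at Anchors

Let $p\le\frac12$ and $J=\lceil\log_2(1/p)\rceil$. Consider the table of residuals and its mean:

$$b_i^k=\nabla f_i(x^{kw})-\tilde g^{kw},\qquad\Phi^k=\frac1n\sum_ib_i^k .$$

For $k<0$, set $b^k=b^0$. At each anchor $k\ge1$, the server observes $b^k$ on four independent $p$-samples.

**SAGA part.** The first sample $S$ gives

$$G^k=\frac1n\sum_i\beta_i+\frac1{np}\sum_{i\in S}(b_i^k-\beta_i).$$

Then $\beta_i\leftarrow b_i^k$ for $i\in S$. Initially $\beta=b^0$, and $G^k=0$ for $k\le0$.

**Tree part.** The other three samples feed binary trees indexed by $r=0,1,2$. The nodes of tree $r$ at level $\ell\le J$ are the integer intervals $(a-2^\ell,a]$ with $2^\ell\mid 3a+r$. Put

$$p_\ell=\frac{2^\ell p}{1-p+2^\ell p}.$$

Each node $u$ has a table $b^u$, which the server knows on a set $\mathcal P_u$. A leaf $k$ has the table $b^k$ and its tree's sample. When both children $u_-,u_+$ of $u$ are complete, at level $\ell$, they are merged as follows.

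1. Set $E_u=\mathcal P_{u_-}\cap\mathcal P_{u_+}$ and $D_u=\frac1{np_\ell^2}\sum_{i\in E_u}(b_i^{u_+}-b_i^{u_-})$.
2. If $i$ lies in exactly one of the sets $\mathcal P_{u_\pm}$, let $\sigma_u(i)=\pm1$ indicate that child. Otherwise let $\sigma_u(i)$ be a fair sign. Take $b_i^u$ from the indicated child.
3. Let $\mathcal P_u$ contain the symmetric difference of the two sets, and each $i\in E_u$ independently with probability $p_{\ell+1}$.

A node ending at $a\le0$ has the known table $b^0$ and $D_u=0$. The server draws its $p_\ell$-sample privately.

For a leaf $s$ of a node $v$, let $R_v(s)=\sum_u\pm\frac12D_u$. The sum runs over the non-leaf nodes on the path from $v$ to $s$, with the sign of the child containing $s$.

Let $v_\ell$ be a level-$\ell$ node, from any tree, with the latest endpoint not exceeding $k$. Let

$$I_\ell=\{s:\lfloor2^{\ell+1}/3\rfloor\le k-s<2^\ell\}.$$

Appendix D.1 checks that $I_{\ell-1}\cup I_\ell\subseteq v_\ell$. The estimate is

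$$\boxed{g^{kw}=\tilde g^{kw}+\operatorname*{avg}_{s\in I_J}G^s+\sum_{\ell=1}^J\Big(\operatorname*{avg}_{s\in I_{\ell-1}}R_{v_\ell}(s)-\operatorname*{avg}_{s\in I_\ell}R_{v_\ell}(s)\Big).}$$

**Lemma 4.2.** There is an absolute constant $C_0$ such that, in both methods below and for every $K$,

$$\sum_{k=0}^K\Sigma_{kw}^2\le\frac{C_0}{np^2}\Big(\sum_{k=0}^K\tilde\Sigma_{kw}^2+J\delta^2w\sum_{t=1}^{Kw}\chi_t^2\Big).$$

The movement term involves $\delta$ but not $\Delta_1$. This is what allows the anchors to be far apart. Fix $\nu=8C_0+16$.

### 4.3 The Estimators between Anchors

**Collide.** Choose

$$w=\kappa,\qquad\bar J=\log_2(2n),\qquad p=\sqrt{\nu(w+\bar J)/n},\qquad q=p/w .$$

The prediction is $\tilde g^t=g^{t-1}+\nabla f_1(x^t)-\nabla f_1(x^{t-1})$. At each anchor time $a$, store the gradients of a fifth $p$-sample $\mathcal P$. For $a<t<a+w$, draw a $q$-sample $S_t$ and set

$$\boxed{g^t=\tilde g^t+\frac1n\sum_{i\in\mathcal P\cap S_t}\frac{\nabla f_i(x^t)-\tilde g^t-\nabla f_i(x^a)+g^a}{\pi_i^t}.}$$

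Here $\pi_i^t=q$ if $i\in\mathcal P\cap S_{t'}$ for some $a<t'<t$. Otherwise

$$\pi_i^t=q\,\frac{p(1-q)^{t-a-1}}{1-p+p(1-q)^{t-a-1}}.$$

Sampled clients keep no state and return one gradient, at the current iterate.

**Recall.** For $\rho\le n$, choose

$$\bar J=\log_2(4\rho),\quad B=\Big\lceil\frac{\sqrt n}{\kappa\rho}\Big\rceil,\quad w=\min\Big\{B\kappa^2,\Big\lfloor\kappa\sqrt{\tfrac n{4\nu\bar J}}\Big\rfloor\Big\},\quad p=\frac w\kappa\sqrt{\frac{\nu\bar J}n}.$$

Draw a uniform $B$-subset $S_t$, contact it twice with A-CSS, and set

$$\boxed{\tilde g^t=g^{t-1}+\frac1B\sum_{i\in S_t}\big(\nabla f_i(x^t)-\nabla f_i(x^{t-1})\big).}$$

Between anchors, $g^t=\tilde g^t$.

**Lemma 4.3.** If $n$ exceeds an absolute constant $n_0$, both estimators are well defined and satisfy (2) for every $T$.

For $n\le n_0$, both methods use exact gradients collected with R-CSS.

## 5 Communication and Local Complexity

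Let $N_0=\lceil n/m\rceil\min\{C_A,C_R\log n\}$.

**Theorem 5.1.** Let $\varepsilon^2\le\Delta_1F^0$. After $T=\lceil342\Delta_1F^0/\varepsilon^2\rceil$ iterations, both single-query methods satisfy $\mathbb E\|\nabla f(\bar x)\|^2\le\varepsilon^2$. Their communication complexities are

$$\text{Collide:}\quad O\Big(N_0+\Big(\Gamma_R+C_R\frac{\delta\sqrt{n\log n}}m\Big)\frac{F^0}{\varepsilon^2}\Big),$$

$$\text{Recall:}\quad O\Big(N_0+\Big(C_A\Delta_1+C_R\frac{\delta\sqrt{n\log(2\rho)}}m\Big)\frac{F^0}{\varepsilon^2}\Big).$$

The local complexity exceeds the expected number of rounds by $O((L_1+\Delta_1)F^0/\varepsilon^2)$.

If $\rho>n$, then $\Gamma_R\le\Gamma_A$ and Recall is not needed. Comparing Theorems 3.1 and 5.1 gives the following.

**Corollary 5.2.** For sufficiently small $\varepsilon$, the optimal single-query complexity is $\min\{\Gamma_R,\Gamma_A\}F^0/\varepsilon^2$ up to a factor $O(\sqrt{\log n})$. The factor is $O(1)$ in each of these cases:

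1. $\Delta_1\ge\delta\log n$, and either A-CSS is unavailable or $\rho\ge\sqrt{n\delta/\Delta_1}/m$;
2. $\Delta_1\ge\delta\max\{\log n,\sqrt n/m\}$;
3. $\rho=O(1)$.

Thus, for $\Delta_1\gg\delta\log n$, recalling clients stops paying off at $\rho\asymp1+\sqrt{n\delta/\Delta_1}/m$.

**Comparison: two gradients.** Take $m=1$ and $\Delta_1=\sqrt n\delta$. I-CGM-RG-SAGA has coefficient $O(C_R\sqrt n\delta)$. The optimal single-query coefficient is

$$\Theta\big(C_R\sqrt n\delta\cdot\min\{C_A/C_R,\ n^{1/4}\}\big).$$

## 6 Conclusion

The second gradient in I-CGM-RG-SAGA is what makes random selection sufficient. Without it, the server must either pay for a chosen round at a constant fraction of its steps or accept $\sqrt{\delta\Delta_1}$ in place of $\delta$.

**Limitations and future extensions.** We do not determine whether the logarithms in Theorem 5.1 are necessary in this model, and we do not optimize the start-up cost. The lower bound uses high dimension and assumes $\Delta_1\ge\delta$. The estimators have large constants, store gradients on the server, and have not been tested numerically.

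# Appendix

## A Related Work

**Models and bounds.** The closest work is [1], from which we take the model, the problem class and I-CGM. For finite sums, the known analysis of SAGA gives the factor $n^{2/3}$ [3], while two-point recursive estimators give $\sqrt n$ [4, 5, 6]. Arjevani et al. [7] ask whether one query per sample suffices in stochastic optimization, where a sample need never recur. Here clients do recur, and the rate of recurrence determines the answer. In [8], indices are random and hidden, but several queries per index are allowed.

Federated lower bounds under similarity include the zero-respecting bounds of [9, 10] and the bounds for SCAFFOLD in [11]. Tracking which coordinates appear in gradients cannot prove our bound for (1), since any ordinary client reveals the coordinate of the current key at once.

**Borrowed ideas.** Chains of hidden directions and random rotations come from [12, 13]. Preventing noise cancellation through sample reuse also arises in the zeroth-order bounds of [15]. The term $\sqrt n\delta/m$ in Theorem 3.1 is of the familiar type [5]. We prove it in the present model by assigning links to random clients, as in [14]; see also [7].

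Nested reference points appear in [16]. Our three trees are a discrete form of the three-lattice trick [17]. The weights $1/\pi_i^t$ are those of [18], and the Recall prediction is SARAH [4]. The SAGA estimate in Appendix D.1 parallels [1, Lemma 4.1].

## B Technical Preliminaries

**Lemma B.1.** For $p\le\frac12$, querying a $p$-sample at a given point takes at most $1+2np/m$ R-CSS rounds in expectation. Querying all clients costs $O(N_0)$.

*Proof.* Draw a Poisson number of independent uniform labels, with mean $-n\ln(1-p)\le2np$. The distinct labels form a $p$-sample. Split the draws into batches of at most $m$. If a batch has $m'$ distinct labels, replace them by a uniform $m'$-subset of an R-CSS set. This does not change the law.

For the second claim, use either $\lceil n/m\rceil$ A-CSS rounds or R-CSS. After $r$ R-CSS rounds, some client is missing with probability at most $ne^{-rm/n}$. ∎

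**Lemma B.2.** Over all merges $u$ and clients $i$, the variables $\mathbf 1[i\in E_u]$ and $\sigma_u(i)$ are mutually independent. The signs are fair, and $\mathbb P(i\in E_u)=p_\ell^2$ when the children have level $\ell$.

*Proof.* Different clients, trees and disjoint subtrees are independent. We use induction on the level, with the added claim that $\mathbf 1[i\in\mathcal P_u]$ has mean $p_{\text{level}(u)}$ and is independent of all merge variables in the subtree of $u$.

A merge uses only the two membership indicators and fresh coins. Given $i\notin E_u$, the probability of $i\in\mathcal P_u$ is

$$\frac{2p_\ell(1-p_\ell)}{1-p_\ell^2}=\frac{2p_\ell}{1+p_\ell}=p_{\ell+1}.$$

Given $i\in E_u$, it is $p_{\ell+1}$ by construction. By symmetry, the sign is fair given both indicators. So the three new variables are independent of each other and, by induction, of the earlier merge variables. ∎

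## C Proofs for the Lower Bound

### C.1 Proof of Lemma 3.2

We have $\|k(x)\|\le\sqrt5$. Near any point, $k$ and $\sum_jP_j$ have a bounded number of nonzero terms. Each has first and second derivatives bounded independently of $d$, and the same holds for the square-root term. The Hessian of the integral is block diagonal in $y$ with bounded blocks, and couples $s$ to at most two of them. The last sum is 2-smooth. Hence $H$ is $C$-smooth.

The integrand lies in $[-1,1]$. It equals $-1$ for $\sigma\le0$ and $1$ for $\sigma\ge M+1$. Therefore $H\ge-A(M+1)-6$, while $H(0)\le\sqrt6$.

Now suppose that $r_M>\frac12$ and $\|\nabla H(x)\|<\gamma$, with $\gamma$ small. Since $\theta'\le0$, every contribution to $\nabla_zH$ is a nonnegative multiple of $z-k$. Hence

$$\|z-k\|\big/\sqrt{1+\|z-k\|^2}<\gamma .$$

So $\theta(\|z-k\|)=1$ near $x$, and the square-root term has gradient of norm at most $C\gamma$. Let $H_0$ be $H$ with that term deleted and that factor replaced by 1. Then $\|\nabla H_0(x)\|\le C\gamma<1$.

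Apart from the last sum, each term of $H_0$ is nondecreasing in each $r_j$, $1\le j\le M$. Thus

$$\nabla_{y_j}H_0=\alpha_j(y_j-v_j)+2(\|y_j\|-2)_+\,y_j/\|y_j\|,\qquad\alpha_j\ge0 .$$

The two summands have nonnegative inner product, so each has norm at most $C\gamma$. In particular, $r_j\le4$.

Let $j=\lfloor s\rfloor$. We claim that $o_j$ and $o_{j+1}$ are both 1 or both below $\frac14$. This is clear for $j<0$ and for $j\ge M$. Otherwise $\psi(s-j)=1$. If $o_j\ge\frac14$, then $\alpha_{j+1}\ge\frac12e^{-16}$. For small $\gamma$, this forces $r_{j+1}\le\frac18$, so $o_{j+1}=1$. Likewise, $o_{j+1}\ge\frac14$ implies $o_j=1$. This proves the claim.

The integrand at $s$ is a convex combination of $1-2o_j$ and $1-2o_{j+1}$. Therefore $|\partial_sH_0|\ge A/2-6\|\psi'\|_\infty=1$, a contradiction. ∎

### C.2 Scaling and Stages

Besides (1), we use a second family. Draw $\iota_0,\dots,\iota_{M-1}$ independently and uniformly from $\{2,\dots,n\}$, and set

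$$f_1=0,\qquad f_i=\tfrac n{n-1}\Big(H+\sum_jP_j\Big)-n\sum_{j:\,\iota_j=i}P_j\quad(i\ge2).\tag{3}$$

In both families $f=h_1=H$. The tickets are independent uniform unit vectors. The keys and mask vectors are columns of an independent Haar orthogonal matrix $U$.

**Similarity of (1).** The $\ell$-th term of $N_G$ has the form $3^\ell W_\ell\,\mathcal N(x/W_\ell)$, where $\mathcal N$ is $C$-smooth. So $N_G$ has smoothness constant at most $\sum_\ell C3^\ell/W_\ell\le C/\kappa$. For $i\ge2$ we have $h_i=-H/(n-1)-\varsigma_iN_{G(i)}$. Including $h_1$, the squared average dissimilarity is at most $C(1/n+1/\kappa^2)\le C/\kappa^2$.

**Similarity of (3).** At any point, at most three of the $P_j$ have a nonzero Hessian. Integrating along segments shows that the squared average dissimilarity is at most $Cn$.

**Scaling.** Replace $f_i(x)$ by $ab^2f_i(x/b)$, where $b=2\varepsilon/(a\gamma)$. This multiplies all smoothness and similarity constants by $a$. It turns $\gamma$ into $2\varepsilon$ and gives an initial gap of at most $CM\varepsilon^2/a$. Take $a=c\Delta_1$ for (1) and $a=c\delta/\sqrt n$ for (3). Assumption 2.2 then holds with an integer $M\ge1$ satisfying

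$$M\asymp\frac{\Delta_1F^0}{\varepsilon^2}\ \text{ for (1)},\qquad M\asymp\frac{\delta F^0}{\sqrt n\,\varepsilon^2}\ \text{ for (3)}.\tag{4}$$

From now on we use unscaled coordinates.

Let an algorithm have complexity $N$, and stop it before its cost exceeds $4N$. By Markov's inequality, applied twice, it outputs a point with $r_M\le\frac12$ with probability at least $\frac12$. Since $f_1=0$, we ignore the delegate's queries and the D-CSS rounds. There remain at most $R=4N/C_R$ rounds and $Q=mR$ queries. Below, $o(1)$ refers to $d\to\infty$ with everything else fixed.

The run starts in *stage* 0. A query in stage $j<M$ is *opening* if

$$r_j\le\tfrac14,\qquad s-j\in[-1,2],\qquad\|z-k(x)\|\le\tfrac14 .$$

In family (3), it must also be made by client $\iota_j$. After a round containing an opening query, the stage increases by one.

**Lemma C.1.** With probability $1-o(1)$, every query or output made in a stage $j$ has $r_{j'}>\frac12$ for all $j<j'\le M$. Consequently, stage $M$ is reached with probability at least $\frac12-o(1)$.

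*Proof.* Consider a modified run in which, during stage $j$, the factors $\theta(r_{j'})$ and $\theta(r_{j'}/2)$ with $j'>j$ are replaced by zero. Later tickets then enter only through the term of $P_j$ containing $o_j\exp(-r_{j+1}^2)$. This term affects only the answers to opening queries.

So the points chosen before stage $j'$ do not depend on $v_{j'}$. A fixed point is within $\frac12$ of $v_{j'}$ with probability $o(1)$, uniformly in the point. Take a union bound over at most $(Q+1)M$ pairs. The true and modified runs agree until the first violation. ∎

### C.3 Ending a Stage Requires Repeated Contacts

Here we consider family (1). At a query by client $i$, we can write $\nabla_zf_i=\beta z+\mu$, where $\beta$ is a scalar and

$$\mu=-\alpha\,k(x)+\varsigma_i\sum_{\ell,a}\frac{3^\ell\,\psi(s/W_\ell-a)}{\sqrt{1+\|z\|^2/W_\ell^2}}\,u_{G(i),\ell,a},\qquad|\alpha|\le\frac C{\sqrt{1+\|z\|^2}}.\tag{5}$$

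The bound on $\alpha$ holds because $\|k\|\le\sqrt5$ and the $P_j$ vanish for $\|z\|\ge3$. Let $\mathcal E$ be the span of the keys and mask vectors, and let $\Pi$ be the projection onto it.

**Lemma C.2.** With probability $1-o(1)$, every query satisfies $\|\Pi z-\bar\mu\|\le\|z\|/99$ for some $\bar\mu$ in the span of the vectors (5) from earlier rounds.

*Proof.* Fix the tickets and all randomness of the algorithm and the sampling. In each round, first reveal $U^\top z$ for each query in turn. This determines $U^\top\mu$ for each query. Then reveal the vectors $\mu$. Together these determine the full answers, including function values.

At every moment, what has been revealed is the restriction of $U^\top$ to a subspace $V$ of dimension at most $2Q$. By Haar invariance and induction, the restriction to $V^\perp$ is conditionally a uniform isometry onto $(U^\top V)^\perp$.

When a query has $z\notin V$, let $\zeta$ be its normalized component orthogonal to $V$. Then $\mathbb E\|\Pi\zeta\|^2\le\dim\mathcal E/(d-2Q)$. These vectors are orthonormal, and $\sum\|\Pi\zeta\|^2\le10^{-4}$ with probability $1-o(1)$.

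Each query can be written as $z=\bar\mu+\bar\zeta$, where $\bar\mu\in\mathcal E$ is as in the statement and $\bar\zeta$ is in the span of the $\zeta$'s. Then $\|\Pi\bar\zeta\|\le\|\bar\zeta\|/100$ and $\|z\|\ge\|\bar\zeta-\Pi\bar\zeta\|\ge0.99\|\bar\zeta\|$. ∎

Define

$$\omega(s)=\sum_{\ell\ge0}9^{-\ell}\,\mathbf 1[|s|\le5W_\ell].$$

For a query $q$, let $s_q$ be its first coordinate and $G(q)$ its client's group. The *score* of a round in stage $j$ with client set $S$ is

$$Z=\sum_{q\text{ in earlier rounds}}\omega(s_q-j)\,|S\cap G(q)|+\#\{\text{pairs in }S\text{ from the same group}\}.$$

**Lemma C.3.** Let $\ell_*$ be large enough in terms of $Q$. On the events of Lemmas C.1 and C.2, every completed stage has total score at least an absolute constant $c_1>0$.

*Proof.* An opening query in stage $j$ has $\langle k,e_j\rangle=1$. Hence $\langle z,e_j\rangle\ge\frac34$ and $\|z\|\le3$. Let $\mathcal Q$ be the set of queries in earlier rounds. Lemma C.2 gives $\bar\mu=\sum_{q\in\mathcal Q}a_q\mu_q$ with

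$$\langle\bar\mu,e_j\rangle\ge\tfrac12,\qquad\|\bar\mu\|\le4 .$$

Let $\mathcal Q_j=\{q\in\mathcal Q:\langle\mu_q,e_j\rangle\ne0\}$. These queries have $|s_q-j|\le3$. By Lemma C.1, they were made in stage $j$.

For $q\in\mathcal Q_j$, let $\ell_q$ be the largest $\ell\in\{0,\dots,\ell_*\}$ such that no other $q'\in\mathcal Q$ from the same group has $|s_{q'}-s_q|\le2W_\ell$. If there is no such $\ell$, put $\ell_q=-1$. We claim that, for an absolute constant $c_0\in(0,1]$,

$$\sum_{q\in\mathcal Q_j}9^{-\ell_q}\ge c_0.\tag{6}$$

This is clear if some $\ell_q=-1$. Otherwise, consider

$$u_q=u_{G(q),\,\ell_q,\,\lfloor s_q/W_{\ell_q}\rfloor}.$$

This vector occurs in $\mu_q$ with a coefficient of magnitude at least $3^{\ell_q}/\sqrt{1+\|z_q\|^2}$. It occurs in no other $\mu_{q'}$ with $q'\in\mathcal Q$. In particular, the $u_q$ are distinct. By (5),

$$|a_q\langle\mu_q,e_j\rangle|\le C3^{-\ell_q}|\langle\bar\mu,u_q\rangle| .$$

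Summing and applying the Cauchy–Schwarz and Bessel inequalities gives $\frac12\le4C(\sum_q9^{-\ell_q})^{1/2}$. This proves (6).

Choose $\ell_*$ with $Q9^{-\ell_*}\le c_0/2$. The queries with $\ell_q<\ell_*$ then contribute at least $c_0/2$ to (6). Each has a partner $q'\in\mathcal Q$ from its group with $|s_{q'}-s_q|\le2W_{\ell_q+1}$. Both $s_q$ and $s_{q'}$ lie within $5W_{\ell_q+1}$ of $j$. There are two cases.

- The two queries are in different rounds. Then the later one is in stage $j$, and the pair contributes at least $9^{-\ell_q-1}$ to the score of that round.
- They are in the same round. By the single-query restriction, they come from different clients, so the pair contributes 1.

Each pair is used at most twice, so the total score is at least $c_0/36$. ∎

### C.4 Proof of Theorem 3.1

**Family (1).** Let $\tau=\sqrt{n/\kappa}/m$. Suppose that

$$4N\le c_2M\min\{C_A,\ C_R\max(1,\tau)\}$$

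for a small constant $c_2\le\frac14$. If $\tau\le1$, then $R<M$, which contradicts Lemma C.1. So let $\tau>1$. Then $R\le c_2M\tau$, and there are at most $M/4$ A-CSS rounds.

Define the *load* $\Lambda_j=\sum_q\omega(s_q-j)$, summed over the queries made so far. For every $s$,

$$\sum_j\omega(s-j)\le\sum_{\ell\ge0}9^{-\ell}(10W_\ell+1)\le20\kappa .$$

So at most $M/4$ indices ever have load above $\Lambda=80\kappa Q/M$.

Call an R-CSS round *light* if, at its start, the current stage has load at most $\Lambda$. Groups have at most three members, and there are at most $n-1$ same-group pairs. The conditional expected score of a light round is therefore at most $3m\Lambda/n+m^2/n$. The expected total score of light rounds is at most

$$R\Big(\frac{3m\Lambda}n+\frac{m^2}n\Big)=\frac{240R^2}{\tau^2M}+\frac R{\kappa\tau^2}\le241c_2M .$$

If stage $M$ is reached, at least $M/2$ completed stages consist entirely of light rounds. By Lemma C.3 and Markov's inequality, this has probability at most $482c_2/c_1+o(1)$. For small $c_2$ and large $d$, that contradicts Lemma C.1. With (4), we obtain

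$$N\ge c\min\{C_A\Delta_1,\Gamma_R\}F^0/\varepsilon^2.\tag{7}$$

**Family (3).** Use the modified run from Lemma C.1. Until $\iota_j$ is contacted during stage $j$, this run coincides with one in which no client holds $P_j$. The latter is independent of $\iota_j$. So stage $j$ is completed within $(n-1)/(8m)$ rounds with probability at most $\frac18$.

With probability at least $\frac34$, at most $M/2$ stages are this short. Lemma C.1 now forces $R\ge M(n-1)/(16m)$. With (4),

$$N\ge c\,C_R\frac{\sqrt n\,\delta}m\,\frac{F^0}{\varepsilon^2}.\tag{8}$$

Averaging (7) and (8) proves the theorem. ∎

## D Proofs for the Estimators

For a table $b$, write $\bar b=\frac1n\sum_ib_i$ and $\|b\|_n^2=\frac1n\sum_i\|b_i\|^2$.

The *history* consists of the following, as generated so far: the delegate's randomness, the SAGA samples, the merge variables $(E_u,\sigma_u)$, and either the intersections $\mathcal P\cap S_t$ (Collide) or the sets $S_t$ (Recall). It determines all iterates, predictions and tables formed so far. By Lemma B.2, the variables of each new merge are independent of it.

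All moments below are finite. Indeed, by induction on $t$, the descent inequality [1, Lemma C.1] bounds $x^t$ deterministically.

### D.1 Proof of Lemma 4.2

Write $b_i^k=\Phi^k+\eta_i^k$, so that $\eta_i^k=-\nabla h_i(x^{kw})$ for $k\ge0$. Put

$$X=\sum_{k\le K}\mathbb E\|\Phi^k\|^2=\sum_{k=0}^K\tilde\Sigma_{kw}^2,\qquad Y=\sum_{k\le K}\mathbb E\|\eta^k-\eta^{k-1}\|_n^2\le\delta^2w\sum_{t=1}^{Kw}\chi_t^2 .$$

**Geometry.** Over the three trees, the level-$\ell$ endpoints are the numbers $\lfloor j2^\ell/3\rfloor$ with $j\in\mathbb Z$. So $v_\ell$ ends within $\lfloor2^\ell/3\rfloor$ of $k$. It contains every $s$ with $\lfloor2^\ell/3\rfloor\le k-s<2^\ell$, and hence contains $I_{\ell-1}\cup I_\ell$. Also, $I_0=\{k\}$ and $|I_\ell|\ge2^\ell/3$.

**One merge.** Let $u$ have level $j\ge1$, and let $d^u=b^{u_+}-b^{u_-}$. Define

$$\xi_u^\pm=\pm\tfrac12D_u-(\bar b^{u_\pm}-\bar b^u)=\pm\tfrac12(D_u-\bar d^u)+\frac1{2n}\sum_i\sigma_u(i)\,d_i^u .$$

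For nodes ending at or before 0, these vanish. Otherwise, given the history before the merge, each has mean zero and second moment

$$\frac{\|d^u\|_n^2}{4np_{j-1}^2}\le\frac{4\|d^u\|_n^2}{4^jnp^2},$$

because $p_{j-1}\ge2^{j-2}p$ for $j\le J$. Each $d_i^u$ is a difference of the $i$-th entries at two distinct leaves of $u$. Hence

$$\|d^u\|_n^2\le4\sum_{s\in u}\|\Phi^s\|^2+2^{j+1}\sum_{s\in u}\|\eta^s-\eta^{s-1}\|_n^2.\tag{9}$$

**Summing the merges.** Telescoping along a path gives $R_v(s)=\Phi^s-\bar b^v+\sum_u\xi_u^\pm$. Telescoping over $\ell$ then gives

$$g^{kw}-\nabla f(x^{kw})=\operatorname*{avg}_{s\in I_J}(G^s-\Phi^s)+\sum_u\big(c_u^+(k)\,\xi_u^++c_u^-(k)\,\xi_u^-\big).\tag{10}$$

The coefficients are deterministic. For $u$ at level $j$, the bound $|I_\ell|\ge2^\ell/3$ gives

$$c_u(k):=|c_u^+(k)|+|c_u^-(k)|\le\sum_{\ell=j}^J9\cdot2^{j-\ell}\,\mathbf 1[u\subseteq v_\ell(k)].$$

Each indicator is nonzero for at most $2^{\ell+1}$ values of $k$. By Minkowski's inequality,

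$$\Big(\sum_kc_u(k)^2\Big)^{1/2}\le\sum_{\ell\ge j}9\cdot2^{j-\ell}\,2^{(\ell+1)/2}\le44\cdot2^{j/2}.$$

Errors from different merges are orthogonal, and each leaf lies in three nodes per level. By (9), the second moments of the last term in (10), summed over $k\le K$, total at most

$$\frac C{np^2}\sum_{j=1}^J(2^{-j}X+Y)\le\frac C{np^2}(X+JY).$$

**The SAGA term.** Let $\tau_i(s)$ be the last time, up to $s$, at which $\beta_i$ was set. Define

$$\alpha_s=\mathbb E\frac1n\sum_i\|\Phi^{\tau_i(s)}\|^2,\qquad\gamma_s^2=\mathbb E\frac1n\sum_i\|\eta_i^s-\eta_i^{\tau_i(s-1)}\|^2,$$

with $\alpha_0=\gamma_0=0$. Each entry is refreshed independently with probability $p$, so

$$\alpha_s=(1-p)\alpha_{s-1}+p\,\mathbb E\|\Phi^s\|^2,\qquad\gamma_s\le\sqrt{1-p}\,\gamma_{s-1}+\big(\mathbb E\|\eta^s-\eta^{s-1}\|_n^2\big)^{1/2}.$$

Thus $\sum_{s\le K}\alpha_s\le X$ and $\sum_{s\le K}\gamma_s^2\le4Y/p^2$.

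The errors $G^s-\Phi^s$ are martingale differences. Their second moments are at most $\frac3{np}(\mathbb E\|\Phi^s\|^2+\alpha_{s-1}+\gamma_s^2)$. Each $s$ lies in $I_J$ for at most $|I_J|$ values of $k$, and $|I_J|\ge1/(3p)$. So the second moments of the first term in (10) total at most

$$3p\cdot\frac3{np}\Big(2X+\frac{4Y}{p^2}\Big)\le\frac{36}{np^2}(X+Y).$$

Combining the two terms proves the lemma. ∎

### D.2 Proof of Lemma 4.3

Put

$$\mathcal S=\sum_{t<T}\Sigma_t^2,\qquad\tilde{\mathcal S}=\sum_{t<T}\tilde\Sigma_t^2,\qquad\mathcal A=\sum_{kw<T}\Sigma_{kw}^2,\qquad\mathcal X=\sum_{t=1}^T\chi_t^2 .$$

**Collide.** Since $w\le\sqrt n$, we have $p\le\frac12$ for large $n$. Also $J\le\bar J$, $npq\ge\nu$ and $\delta w\le\Delta_1$. Smoothness of $h_1$ and Lemma 4.2 give, respectively,

$$\tilde{\mathcal S}\le2\mathcal S+2\Delta_1^2\mathcal X,\qquad w\mathcal A\le\frac{C_0}\nu\big(\tilde{\mathcal S}+\Delta_1^2\mathcal X\big).$$

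Let $a<t<a+w$, with $a$ an anchor time. Given the history, the events $\{i\in\mathcal P\cap S_t\}$ are independent. By Bayes' rule, their probabilities are the $\pi_i^t$, and $\pi_i^t\ge pq(1-wq)\ge pq/2$.

So $g^t-\nabla f(x^t)$ has conditional mean $g^a-\nabla f(x^a)$. Its conditional variance is at most

$$\frac2\nu\Big(\|\nabla f(x^t)-\tilde g^t+g^a-\nabla f(x^a)\|^2+\delta^2\|x^t-x^a\|^2\Big).$$

It follows that

$$\Sigma_t^2\le2\Sigma_a^2+\frac4\nu\tilde\Sigma_t^2+\frac2\nu\delta^2w\sum_{a<t'\le t}\chi_{t'}^2 .$$

Summing over $t$ and using $\nu=8C_0+16$ gives

$$\mathcal S\le2w\mathcal A+\frac4\nu\tilde{\mathcal S}+\frac2\nu\Delta_1^2\mathcal X\le\frac14\big(\tilde{\mathcal S}+\Delta_1^2\mathcal X\big)\le\frac12\mathcal S+\frac34\Delta_1^2\mathcal X .$$

This implies (2).

**Recall.** For large $n$ and $\rho\le n$, we have $n\ge4\nu\bar J$, so $w\ge\kappa$. The two cases in the definition of $w$ give $\min\{1/\rho,\frac14\}\le p\le\frac12$. Hence $J\le\bar J$.

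The set $S_t$ is drawn after $x^t$ is fixed, so

$$\tilde\Sigma_t^2\le\Sigma_{t-1}^2+\delta^2\chi_t^2/B .$$

Unrolling to the preceding anchor gives

$$\sum_{kw<T}\tilde\Sigma_{kw}^2\le\mathcal A+\delta^2\mathcal X,\qquad\mathcal S\le w\mathcal A+\frac wB\delta^2\mathcal X .$$

By Lemma 4.2,

$$\mathcal A\le\frac{C_0\kappa^2}{\nu\bar Jw^2}\big(\mathcal A+2\bar J\delta^2w\mathcal X\big)\le\frac14\mathcal A+\frac{\kappa^2\delta^2}{2w}\mathcal X .$$

Thus $w\mathcal A\le\kappa^2\delta^2\mathcal X$. Since $w/B\le\kappa^2$ and $\kappa\delta\le\Delta_1$, condition (2) follows. ∎

### D.3 Proof of Theorem 5.1

Lemmas 4.1 and 4.3 give the accuracy. By Lemma B.1, start-up costs $O(N_0)$. The anchor at time 0 needs no further communication, and there are at most $T/w$ other anchors.

For Collide, Lemma B.1 bounds the average expected cost per iteration by

$$1+C_R\Big(1+\frac{2nq}m\Big)+\frac{5C_R}w\Big(1+\frac{2np}m\Big)=O\Big(C_R+C_R\frac{\sqrt{n(\kappa+\log n)}}{\kappa m}\Big).$$

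For Recall, the bound is

$$1+2C_A\Big\lceil\frac Bm\Big\rceil+\frac{4C_R}w\Big(1+\frac{2np}m\Big)=O\Big(C_A+C_R\frac{\sqrt{n\log(2\rho)}}{\kappa m}\Big).$$

Multiply by $T=O(\Delta_1F^0/\varepsilon^2)$ and use $\kappa\asymp\Delta_1/\delta$. For $n\le n_0$, an exact gradient costs $O(C_R)$, which is within both bounds.

Finally, the delegate makes $O(1+L_1/\Delta_1)$ queries per iteration in expectation, and every other round has one query per client. ∎
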